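# Data Assimilation in Matrix Algebras That Grow with the Training Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven quantum mechanical data assimilation (QMDA) compresses the shift along a training trajectory of length $N$ to a basis of $L$ kernel eigenvectors. We determine what the scheme computes when the training data form a Markov chain and $L/N\to\alpha$. The limit is an explicit recursion for an amplitude and a density. At $\alpha=0$, the regime of the existing convergence theory, the scheme propagates amplitudes instead of probabilities and is in general not Bayesian. For $\alpha>0$, the sampling noise admitted by the basis supplies part of the missing forecast variance. When the basis resolves all regions equally, there is a threshold $\alpha_c\in(0,1)$, given by a Rényi divergence rate of the observations. The limiting scheme approaches the exact Bayesian filter if $\alpha\ge\alpha_c$. Below the threshold it stays biased, under a nondegeneracy condition. We verify all hypotheses for bistochastic Gaussian kernels and noisy maps on tori.

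## 1. Introduction

Sequential data assimilation alternates two operations on a probability density: transport by the dynamics and conditioning on an observation. QMDA, in the algebraic form given by Freeman, Giannakis, Mintz, Ourmazd, and Slawinska [1], performs both on the square root of the density. Its data-driven version is built from a training trajectory $z_0,\dots,z_{N-1}$. The dynamics is represented by the shift along that trajectory, and every operator is compressed to the span of $L$ eigenvectors of a kernel matrix. If the training variable determines the state of the system, the scheme converges to the Bayesian filter as $N\to\infty$ and then $L\to\infty$.

Two features of applications fall outside this theorem. Unresolved degrees of freedom can make the training variable evolve randomly. Also, $L$ need not be small compared with $N$: the El Niño experiment in [1] has $L=3000$ and $N=13{,}200$.

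In this paper, we ask what QMDA computes when the training data form a Markov chain and $L/N\to\alpha$. Let $P$ be the transfer operator of the chain and $F_n$ the effect, or likelihood, of the $n$-th observation. For a basis that resolves all regions equally, the unnormalized posterior density $q_n$ obeys
$$
\xi_n=\sqrt{F_n}\,P\xi_{n-1},\qquad q_n=(1-\alpha)\,\xi_n^2+\alpha\,F_n\,Pq_{n-1}. \tag{1.1}
$$
The second term in $q_n$ is the Bayesian update, while the first comes from transporting amplitudes. The two contributions grow at different exponential rates, and their competition produces a threshold in $\alpha$.

### 1.1. Previous work

QMDA was introduced by Giannakis [2] and extended in [1]; see [3] for a recent account. The consistency results of [1, 2] hold $L$ fixed while $N\to\infty$. Because that convergence is not uniform, the comparison study [4] advises taking $L$ much smaller than $N$. For stochastic systems, Berry, Giannakis, and Harlim [5] showed that the compressed shift estimates the Markov operator at fixed $L$, and applied it to densities. The case $\alpha=0$ of (1.1), as an iterated limit, follows easily from this. We know of no earlier analysis of QMDA with $L$ proportional to $N$.

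The closest result in random matrix theory is the asymptotic freeness over the diagonal of permutation-invariant matrices [6]. That result concerns normalized traces, whereas we follow a single vector under a permutation generated by a Markov chain. Our proof uses transpositions as in Stein's method [7], together with the partial exchangeability of Markov chains [8]. The dimension count for kernel eigenspaces is in the spirit of Landau [9]. A similar competition between a mean amplitude and its fluctuations occurs for directed polymers with complex weights [10].

### 1.2. Contributions

1. *Joint limit.* We identify the limit of all analysis and forecast distributions after any fixed number of cycles (Theorem 2.1). The basis enters through a single function, its leverage profile.

2. *Kernel eigenbases.* We compute that profile for the bistochastic Gaussian kernel on a torus (Theorem 2.2). This requires control of a positive fraction of the eigenvectors of a random kernel matrix.

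3. *Threshold for consistency.* We find the critical ratio $L/N$ for the limiting scheme to become Bayesian at long times (Theorem 2.3 and Corollary 2.4). For noisy maps on tori, the resulting criterion is necessary and sufficient (Corollary 3.1).

## 2. QMDA in the proportional regime

Let $(z_i)$ be a stationary Markov chain on a compact metric space $Z$, with invariant measure $\nu$ and a continuous, strictly positive transition density $p(z,z')$ relative to $\nu$. Densities evolve by
$$
(Pf)(z')=\int p(z,z')f(z)\,d\nu(z).
$$
In the language of [1], the dynamical system is the shift on $X=Z^{\mathbb Z}$, and the training map $X\to Z$ is the non-injective projection to the present coordinate. Our assumptions are collected in Appendix A. Unmarked integrals are with respect to $\nu$, and $\mathcal N(g)=g/\int g$.

### 2.1. The data-driven scheme

Equip $\mathbb R^N$ with the inner product $\langle u,v\rangle_N=N^{-1}\sum_i u_iv_i$. We identify a function on $Z$ with its vector of sample values, and also with the corresponding diagonal matrix. Let $\Pi$ be the orthogonal projection onto the $L$ basis vectors. Let $(Sv)_i=v_{i-1}$, with indices modulo $N$. Thus $S$ is the adjoint of the empirical Koopman operator of [1].

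Fix continuous effects $F_1,F_2,\dots:Z\to[0,1]$ with $\int F_n>0$. Up to normalization, the state vectors of [1] are
$$
v_0=1,\qquad v_n=\Pi\sqrt{F_n}\,\Pi\,S\,v_{n-1}. \tag{2.1}
$$
All our results also hold with $(\Pi F_n\Pi)^{1/2}$ in place of $\Pi\sqrt{F_n}\,\Pi$, which is the other analysis rule in [1].

The forecast state at lead time $j\ge0$ is $v_{n,j}=\Pi S^jv_n$. The forecast distribution of a real observable $f$ is the spectral measure of $\Pi f\Pi$ in the normalized state $v_{n,j}$. We compare these with the Bayesian filter,
$$
\pi_0=1,\qquad \pi_n=\mathcal N(F_nP\pi_{n-1}).
$$

### 2.2. The joint limit

We require that the basis ignore the time order of the sample, reproduce continuous functions, and be asymptotically local in $Z$ (Assumption A.2). Its *leverage profile* $a:Z\to[0,1]$ is the local average of the diagonal entries $\Pi_{ii}$. It satisfies $\int a=\alpha$.

**Theorem 2.1.** *Suppose that Assumptions A.1 and A.2 hold. Set $\xi_0=q_0=1$ and*
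$$
\xi_n=\sqrt{F_n}\,P\xi_{n-1},\qquad q_n=(1-a)\,\xi_n^2+a\,F_n\,Pq_{n-1}. \tag{2.2}
$$
*Set also $q_{n,0}=q_n$ and*
$$
q_{n,j}=(1-a)(P^j\xi_n)^2+a\,P^jq_n,\qquad j\ge1.
$$
*Fix $n$, $j$, and a continuous $f:Z\to\mathbb R$. As $N\to\infty$, the QMDA forecast distribution of $f$ converges weakly, in probability, to the law of $f$ under $\mathcal N(q_{n,j})\,\nu$.*

*Proof.* See Appendix B. ∎

One step explains the form of the limit. The shifted vector $\xi(z_{i-1})$ equals $(P\xi)(z_i)$ plus a residual of conditional variance $P(\xi^2)-(P\xi)^2$. The projection retains all of the first part and a fraction $a$ of the energy of the residual. In regression this retained residual would be overfitting. Here its variance is exactly the difference between the Bayesian forecast $P(\xi^2)$ and the amplitude forecast $(P\xi)^2$. The difficulty in the proof is that every cycle reuses the same random shift.

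For deterministic dynamics $z_{i+1}=\Phi(z_i)$, with $\Phi$ a homeomorphism, there is no residual, since $Sf=f\circ\Phi^{-1}$ except at one index. Reproduction of continuous functions then gives the Bayesian limit, whatever the ratio $L/N$.

*Remark.* The proof also allows $v_0$ to consist of independent uniform signs, provided $\inf a>0$. Then (2.2) starts from $(\xi_0,q_0)=(0,1)$. For any constant profile $a>0$, this initialization gives the Bayesian filter at every fixed $n$.

### 2.3. Kernel eigenbases

Let $Z=\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\nu=\rho\,dz$, with $\rho$ continuous and positive. We use the periodic Gaussian kernel with the bistochastic normalization of [1, 11]:
$$
K_{ij}=\sum_{m\in\mathbb Z^d}e^{-|z_i-z_j+m|^2/\epsilon^2},\qquad T=D^{-1}K\tilde D^{-1/2},
$$
where $D=\operatorname{diag}(K1)$ and $\tilde D=\operatorname{diag}(KD^{-1}1)$. Let $\Pi$ project onto the leading $L$ left singular vectors of $T$. Ties are broken without reference to the time order.

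**Theorem 2.2.** *Suppose that Assumption A.1 holds, $L\to\infty$, and $L/N\to\alpha\in[0,\min\rho]$. Let the bandwidth $\epsilon$ either be fixed or satisfy*
$$
\epsilon^2\log N\to0,\qquad \epsilon^2L^{2/d}/\log N\to\infty. \tag{2.3}
$$
*Then Assumption A.2 holds with $a=\alpha/\rho$.*

*Proof.* See Appendix C. ∎

For uniform $\nu$, this gives (1.1) for every $\alpha\in[0,1]$.

### 2.4. Long-time behavior

Now let the effects form a stationary ergodic sequence (Assumption A.3). For $g_n=F_n$, $aF_n$, or $\sqrt{F_n}$, define the almost sure growth rate
$$
\gamma(g)=\lim_{n\to\infty}\frac1n\log\int g_nP\,g_{n-1}P\cdots g_1P1 .
$$
Jensen's inequality gives $q_n\ge\xi_n^2$. We call $\theta_n=\int\xi_n^2/\int q_n\in(0,1]$ the *coherent fraction*. Let $\pi_n^a$ be the Bayesian filter for the likelihoods $aF_n$.

**Theorem 2.3.** *Suppose that Assumptions A.1 and A.3 hold, and that $0<\inf a\le\sup a<1$. Put $\Delta=\gamma(aF)-2\gamma(\sqrt F)$.*

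*(a) If $\Delta\ge0$, then $\theta_n\to0$ and $\|\mathcal N(q_n)-\pi^a_n\|_{L^1}\to0$ in probability. If $\Delta>0$, both converge almost surely and exponentially fast.*

*(b) If $\Delta<0$, then the sequence $1/\theta_n$ is tight.*

*Proof.* See Appendix D.1. ∎

In case (a), a nonconstant profile acts as an additional likelihood at every cycle. For a constant profile $a=\alpha$, we have $\pi_n^a=\pi_n$ and $\Delta=\log(\alpha/\alpha_c)$, where
$$
\alpha_c=\exp\big(2\gamma(\sqrt F)-\gamma(F)\big). \tag{2.4}
$$
The number $-\log\alpha_c$ is the rate of the Rényi divergence of order $1/2$ between the posterior and prior laws of the signal path.

A bias below the threshold requires some nondegeneracy, because for $p\equiv1$ every $\alpha$ gives the Bayesian filter. Suppose that $p(z_*,\cdot)$ is nonconstant for some $z_*$. Appendix D.2 specifies a neighborhood $O$ of $z_*$ and a number $\delta_*>0$, depending only on the chain and $z_*$. We call the effects *sharp* if, for some such $z_*$, with positive probability both $F_0\nu$ and $\sqrt{F_0}\,\nu$ give all but a fraction $\delta_*$ of their mass to $O$.

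**Corollary 2.4.** *Under Assumptions A.1 and A.3, let $a\equiv\alpha\in[0,1]$. Let $e_n=\|\mathcal N(q_{n,1})-P\pi_n\|_\infty$ be the error of the one-step forecast density.*

*(a) We have $0<\alpha_c\le1$, and $\alpha_c<1$ if $F_0$ is nonconstant with positive probability.*

*(b) If $\alpha\ge\alpha_c$, then $\mathbb Ee_n\to0$.*

*(c) If $\alpha<\alpha_c$ and the effects are sharp, then $\limsup_n\mathbb Ee_n>0$.*

*Proof.* See Appendix D.2. ∎

Bounding $p$ by its minimum and maximum in the definition of $\gamma$ gives
$$
\frac{(\min p)^2}{\max p}\le\frac{\alpha_c}{\alpha_*}\le\frac{(\max p)^2}{\min p},\qquad 
\alpha_*=\exp\mathbb E\log\frac{(\int\sqrt{F_0})^2}{\int F_0}.
$$
The ratio inside the logarithm is the effective measure of the set selected by one observation. Up to factors depending on the dynamics, the critical basis size is therefore the number of training samples compatible with a typical observation.

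## 3. Noisy maps on the torus

Let $\Phi:\mathbb T^d\to\mathbb T^d$ be continuous and preserve Lebesgue measure. Consider
$$
z_{i+1}=\Phi(z_i)+\sigma\zeta_i \pmod 1,\qquad \sigma>0,
$$
with independent standard Gaussian vectors $\zeta_i$. An independent stationary trajectory $(\hat z_n)$ is observed through $y_n=h(\hat z_n)+r\zeta_n'$. Here $h$ is a continuous injection into a Euclidean space, $r>0$, and the $\zeta'_n$ are again independent standard Gaussians. The effect
$$
F_n(z)=\exp\big(-|y_n-h(z)|^2/2r^2\big)
$$
is of the kernel form used in [1], and is proportional to the exact likelihood. Let $\bar f^{\,N}_n$ be the one-step QMDA forecast mean of $f$, computed with the basis of Theorem 2.2.

**Corollary 3.1.** *We have $0<\alpha_c<1$. The relation*
$$
\lim_{n\to\infty}\ \lim_{N\to\infty}\mathbb E\,\Big|\bar f^{\,N}_n-\mathbb E\big[f(\hat z_{n+1})\mid y_1,\dots,y_n\big]\Big|=0
$$
*holds for every continuous $f$ if and only if $\lim L/N\ge\alpha_c$.*

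*Proof.* The transition density is positive, continuous, and nonconstant in its second argument. Assumption A.3 holds because $|\log\int F_0|\le C(1+|y_0|^2)$.

The compact set $h(\mathbb T^d)$ has an exposed point, so some function $u\cdot h$ has a unique maximizer $z_*$. For $y_0$ within unit distance of $Ru$, both $F_0\nu$ and $\sqrt{F_0}\,\nu$ concentrate at $z_*$ as $R\to\infty$. Hence the effects are sharp.

By Theorems 2.1 and 2.2 and bounded convergence, the inner limit equals $\mathbb E|\int f\,(\mathcal N(q_{n,1})-P\pi_n)|$. These densities lie in a fixed bounded equicontinuous family, on which weak and uniform convergence agree. Corollary 2.4 completes the proof. ∎

The nature of the bias at $\alpha=0$ is visible in the analogous calculation for a random walk on $\mathbb R^d$. A Gaussian density of covariance $\Sigma$ has an amplitude of covariance $2\Sigma$. Convolving this amplitude with the noise and squaring gives covariance $\Sigma+\sigma^2I/2$. Amplitude propagation thus accounts for only half of the model noise.

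## 4. Concluding remarks

For random dynamics, taking $L\ll N$ gives accurate estimates of the compressed operators but, in general, the wrong filter. The fluctuations admitted by a larger basis carry the missing forecast variance. When $L/N\ge\alpha_c$ and the leverage profile is constant, they eventually dominate the state and reproduce Bayesian inference exactly.

Our long-time statements take $N\to\infty$ before $n\to\infty$, and we make no claim about the opposite order. The assumption of a transition density excludes overlapping delay vectors. We have also not identified the leverage profile for $\alpha>\min\rho$, or for the variable-bandwidth kernels used in the experiments of [1]. Theorem 2.3 suggests a design criterion for such kernels: the bandwidth should make the local average of $\Pi_{ii}$ constant.

## Appendix A. Assumptions

**Assumption A.1.** The space $Z$ is compact metric, and $\nu$ is a nonatomic Borel probability measure of full support. The training data form a stationary Markov chain with marginal $\nu$ and transition kernel $p(z,z')\,d\nu(z')$, where $p$ is continuous and strictly positive.

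The sample points are then almost surely distinct. We call a matrix *order-independent* if, when indexed by these points, it is a function of the unordered sample.

**Assumption A.2.** The real orthogonal projections $\Pi$ are order-independent. There is a measurable $a:Z\to[0,1]$ such that, for all $f,g\in C(Z)$, the following hold in probability:

(a) $\|\Pi f-f\|_N\to0$.

(b) $N^{-1}\sum_{i,j}\Pi_{ij}^2f(z_i)g(z_j)\to\int afg$.

**Assumption A.3.** The sequence $(F_n)_{n\in\mathbb Z}$ is stationary, ergodic, and independent of the training data. It takes values in $C(Z,[0,1])$ and satisfies $\mathbb E\log\int F_0>-\infty$.

Below, $c$ and $C$ denote positive constants that may change from line to line. The symbol $\asymp$ means comparability up to such constants. If a state vector vanishes, we use the empirical distribution of $f$ as the forecast; the proof of Theorem 2.1 shows that this has probability tending to zero.

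## Appendix B. The empirical shift

### B.1. Repeated use of a random permutation

Consider at most $2N$ indices, partitioned into classes of size at least $cN$. Let $W$ be a uniformly random permutation preserving each class, acting by $We_j=e_{W(j)}$. Its mean $J$ is the orthogonal projection onto vectors that are constant on classes, and $WJ=JW=J$.

For a matrix $G$, let $D_G$ be the diagonal matrix obtained by averaging the diagonal of $G$ over each class. Put
$$
\Psi(G)=JGJ+D_G(I-J).
$$
In this subsection, inner products and norms are unnormalized.

**Lemma B.1.** *Let $A_1,\dots,A_n$, $G=G^\top$, $v_0$, and $u$ be real and deterministic, with $\|u\|\le1$ and*
$$
\|A_k\|,\quad \|A_kJ\|_{\ell^\infty\to\ell^\infty},\quad \|G\|,\quad \|v_0\|_\infty\le C_0 .
$$
*Set $v_k=A_kWv_{k-1}$. For all $\eta,s>0$, outside an event of probability $CN^{-s}$,*
$$
|\langle u,(W-J)v_n\rangle|\le\eta\sqrt N,\qquad 
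|\langle Wv_n,GWv_n\rangle-\langle v_n,\Psi(G)v_n\rangle|\le\eta N .
$$
*The constant $C$ depends only on $c,C_0,n,\eta,s$.*

*Proof.* For $j,j'$ in one class, put $e=e_j-e_{j'}$, and let $\tau=I-ee^\top$ be their transposition. A superscript $\tau$ means that $W$ is replaced by $W\tau$, which has the same law. Let $\mathbb E'$ denote averaging over $j'$ in the class of $j$. Since $\mathbb E'We_{j'}=Je_j$, every vector-valued function $h$ of $W$ satisfies
$$
\mathbb E\langle h,(W-J)e_j\rangle=\mathbb E\,\mathbb E'\langle h-h^\tau,We_j\rangle. \tag{B.1}
$$

For deterministic $x_0$, put $x_k=A_kWx_{k-1}$. Telescoping gives
$$
x_k-x_k^\tau=\sum_{l=1}^kt_l\,M_lWe,\qquad M_l=A_kW\cdots WA_l,\qquad t_l=\langle e,x_{l-1}^\tau\rangle. \tag{B.2}
$$
The same identity at level $l-1$ shows that $|t_l|\le|\langle e,x_{l-1}\rangle|+C\sum_{l'<l}|t_{l'}|$. Hence
$$
|t_l|\le C(\beta_j+\beta_{j'}),\qquad \beta_j=\sum_{l<k}|x_l(j)|. \tag{B.3}
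$$
Steps 1 and 2 assume $\|x_0\|\le C$, and use only the operator norm bounds on the $A_k$. In these steps, $\sum_j\beta_j^2\le C$ and $\mathbb E'\beta_{j'}^2\le C/N$.

*Step 1: single coordinates.* We claim that, for each $i$,
$$
\mathbb E\,(Wx_k)(i)^2\le C/N. \tag{B.4}
$$
This is immediate for $k=0$. In general, (B.2) and (B.3) give
$$
(Wx_k)(i)^2=\sum_jW_{ij}x_k(j)^2\le C\sum_jW_{ij}\,\mathbb E'\big[x_k^\tau(j)^2+\beta_j^2+\beta_{j'}^2\big].
$$
Replacing $W$ by $W\tau$ shows that the first term has expectation $C\,\mathbb E\sum_jJ_{ij}x_k(j)^2\le C/N$. The second has expectation $O(1/N)$ by induction, and the third is $O(1/N)$.

*Step 2: linear forms.* For $\varphi=\langle u,(W-J)x_k\rangle$, we claim that
$$
|\mathbb E\varphi|+\mathbb E\varphi^2\le CN^{-1/2}. \tag{B.5}
$$
In this step, include $l=k$ in the definition of $\beta_j$. Put $r_i^2=N^{-1}+\sum_l(WM_l)_{ii}^2$. Applying (B.4) with initial vector $A_le_i$ gives $\mathbb Er_i^2\le C/N$.

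We have $(M_lW)_{jj}=(WM_l)_{W(j)W(j)}$ and $\mathbb E'(M_lW)_{jj'}^2\le C/N$. Thus (B.2) yields
$$
\mathbb E'|x_k(j)-x_k^\tau(j)|\le C(\beta_j+N^{-1/2})\,r_{W(j)}.
$$
Moreover, $|\varphi|\le C$, and both $|\varphi-\varphi^\tau|$ and $|x_k^\tau(j)|$ are at most $C(\beta_j+\beta_{j'})$.

For $\psi=1$ or $\psi=\varphi$, apply (B.1) with $h=\psi\,x_k(j)\,u$ and sum over $j$. This gives
$$
|\mathbb E\psi\varphi|\le C\,\mathbb E\sum_j|u(W(j))|\Big[(\beta_j+N^{-1/2})\,r_{W(j)}+\beta_j^2+N^{-1}\Big].
$$
By Cauchy–Schwarz, the first term contributes at most $C(\sum_iu(i)^2\mathbb Er_i^2)^{1/2}\le CN^{-1/2}$. By (B.4), the others contribute at most $CN^{-1}\sum_i|u(i)|\le CN^{-1/2}$. This proves (B.5).

*Step 3: delocalization.* For a real function $Y$ of $W$, put $\mathcal D(Y)=\sum_j\mathbb E'(Y-Y^\tau)^2$. The random transposition walk on $m\ge2$ letters has spectral gap $2/m$ [12]. Tensorization therefore gives $\operatorname{Var}Y\le\mathbb E\mathcal D(Y)$. It follows that
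$$
\|Y-\mathbb EY\|_{L^s}\le C_s\|\mathcal D(Y)^{1/2}\|_{L^s},\qquad s=2,4,8,\dots. \tag{B.6}
$$
Indeed, following [13], center $Y$ and apply the variance inequality to $|Y|^{s/2}$. Symmetry under $W\mapsto W\tau$ and Hölder's inequality give
$$
\|Y\|_{L^s}^s\le\|Y\|_{L^{s/2}}^s+C_s\|Y\|_{L^s}^{s-2}\|\mathcal D(Y)^{1/2}\|_{L^s}^2,
$$
and (B.6) follows by induction.

Let $V_k=1+\max_{l\le k}\|v_l\|_\infty$ and $Y=\langle u,(W-J)v_k\rangle$. Since $\|v_0\|\le C\sqrt N$, (B.5) gives $|\mathbb EY|\le C$. By telescoping,
$$
Y-Y^\tau=\sum_{l\le k+1}t_l\langle u_l,e\rangle,
$$
where $|t_l|\le CV_k$ and the vectors $u_l$ have bounded norm and do not depend on $j,j'$. Hence $\mathcal D(Y)\le CV_k^2$ and $\|Y\|_{L^s}\le C_s\|V_k\|_{L^s}$.

Now $v_{k+1}=A_{k+1}Jv_k+A_{k+1}(W-J)v_k$. Applying the last bound to each row of $A_{k+1}$ gives $\|V_{k+1}\|_{L^s}\le C_sN^{1/s}\|V_k\|_{L^s}$. Taking $s$ large and using monotonicity of moments, we conclude that, for every $s$,
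$$
\|V_n\|_{L^s}+\|\langle u,(W-J)v_n\rangle\|_{L^s}\le C_sN^{1/100}. \tag{B.7}
$$
This proves the first assertion of the lemma.

*Step 4: quadratic forms.* Write $v=v_n$, and put
$$
w=(I-J)v,\qquad G_0=(I-J)G(I-J),\qquad H=W^\top G_0W.
$$
Then
$$
\langle Wv,GWv\rangle=\langle Jv,GJv\rangle+2\langle GJv,(W-J)v\rangle+\langle w,Hw\rangle .
$$
Since $J$ has bounded rank, (B.7) shows that the middle term has expectation $o(N)$. For the last term, (B.1) with $h=w(j)G_0Ww$ gives
$$
\begin{aligned}
\mathbb E\langle w,Hw\rangle=\mathbb E\sum_j\mathbb E'\Big[&(w-w^\tau)(j)\,(Hw)(j)+w^\tau(j)\,\big(H(w-w^\tau)\big)(j)\\
&+w^\tau(j)\big(w^\tau(j)-w^\tau(j')\big)(H_{jj}-H_{jj'})\Big].
\end{aligned} \tag{B.8}
$$

Call a family $R_{jj'}$ *small* if $N^{-1}\mathbb E\sum_j\mathbb E'R_{jj'}^2=O(N^{-1/2})$. This property is symmetric in $j,j'$. The $(j,j')$ entries of any matrix of bounded norm are small.

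Formula (B.2) holds for $w$ with $M'_l=(I-J)M_l$ in place of $M_l$. The diagonal entries $(M'_lW)_{jj}$ are small by (B.4). The entries
$$
(HM'_lW)_{jj}=\langle G_0e_i,(W-J)M'_le_i\rangle,\qquad i=W(j),
$$
are small by (B.5), summed over $i$. Consequently, each of
$$
(w-w^\tau)(j),\qquad (w-w^\tau)(j'),\qquad \big(H(w-w^\tau)\big)(j)
$$
is bounded by $CV_n$ times a small family.

We also have $\|Hw\|^2\le CN$ and $\|w\|_\infty+\|w^\tau\|_\infty\le CV_n\le C\sqrt N$. By (B.7), $V_n\le N^{1/50}$ outside an event whose probability decays faster than any power of $N$. Cauchy–Schwarz therefore reduces (B.8) to
$$
\mathbb E\langle w,Hw\rangle=\mathbb E\sum_j\mathbb E'\,w(j)\big(w(j)-w(j')\big)H_{jj}+o(N)=\mathbb E\sum_jw(j)^2H_{jj}+o(N),
$$
where the last step uses $Jw=0$.

Let $g$ be the diagonal of $G_0$, so that $H_{jj}=g(W(j))$. Applying (B.1) with $h=w(j)^2g$, and using the same estimates, replaces $H_{jj}$ by $(Jg)(j)$ at a cost of $o(N)$. The diagonals of $G_0$ and $G$ differ by $O(N^{-1/2})$. Hence
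$$
Y=\langle Wv,GWv\rangle-\langle v,\Psi(G)v\rangle
$$
has mean $o(N)$, uniformly over the data of the lemma.

Finally, expanding the two quadratic forms gives $Y-Y^\tau=\sum_lt_l\langle u_l,e\rangle+O(V_n^2)$, now with $\|u_l\|\le C\sqrt N$. Thus $\mathcal D(Y)\le CNV_n^4$. The second assertion follows from (B.6), (B.7), and Markov's inequality. ∎

### B.2. From the Markov chain to a permutation

Put $\hat P_{ij}=p(z_j,z_i)/N$. Squares of vectors are taken entrywise.

**Proposition B.2.** *Under Assumption A.1, let $A_1,\dots,A_n$ be real order-independent contractions. Suppose there are functions $s_k:Z\to[-1,1]$ with $\|A_kf-s_kf\|_N\to0$ in probability for every bounded Borel $f$. Let $v_0$ be $1$ or a vector of independent uniform signs, and set $v_k=A_kSv_{k-1}$ and $v=v_n$.*

*Then, for continuous $f$ and symmetric order-independent $G$ of uniformly bounded norm,*
$$
\langle f,Sv\rangle_N=\langle f,\hat Pv\rangle_N+o(1),
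$$
$$
\langle Sv,GSv\rangle_N=\langle\hat Pv,G\hat Pv\rangle_N+\frac1N\sum_iG_{ii}\big[\hat P(v^2)-(\hat Pv)^2\big]_i+o(1), \tag{B.9}
$$
*where the errors tend to zero in probability.*

*Proof.* Fix a small $\delta>0$. Partition $Z$ into cells $Z_1,\dots,Z_m$ of positive measure, so fine that the infimum $p_-$ of $p$ on each product of cells satisfies $p_-\ge(1-\delta)p$. Constants multiplying powers of $\delta$ below do not depend on the partition.

*Conditioning.* Independently declare each edge $z_i\to z_{i+1}$ *regular* with probability $p_-/p$. The other edges, including the closing edge $z_{N-1}\to z_0$, are *irregular*. Condition on the following data:

- the unordered sample, with the value of $v_0$ at each point;
- the irregular edges, with the closing edge distinguished;
- the numbers $n_{bb'}$ of regular edges from $Z_b$ to $Z_{b'}$.

The weight of a marked ordering is a product of factors $p_-$ over regular edges and $p-p_-$ over the non-closing irregular edges. It depends only on these data. Hence the successor map is conditionally uniform among the compatible permutations that have a single cycle.

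Let $\mathrm{Out}_b$ and $\mathrm{In}_b$ be the sample points in $Z_b$ with a regular outgoing or incoming edge, respectively. Let $\mathrm{Out}$ and $\mathrm{In}$ be their unions over $b$. By the ergodic theorem, with probability tending to one, each of $\mathrm{Out}_b$ and $\mathrm{In}_b$ contains all but a fraction $2\delta$ of the points in $Z_b$, and
$$
n_{bb'}=(1+O(\delta))\,N\,p_-|_{Z_b\times Z_{b'}}\,\nu(Z_b)\nu(Z_{b'}).
$$
We work on this event.

Without the single-cycle constraint, the regular part of the shift would have the law of
$$
S_{\rm reg}=W_2S_0W_1.
$$
Here $S_0:\mathrm{Out}\to\mathrm{In}$ is a fixed bijection with the given counts. The permutations $W_1$ and $W_2$ are independent and uniform, preserving the classes $\mathrm{Out}_b$ and $\mathrm{In}_b$, respectively.

*The single-cycle constraint.* We claim that this constraint has probability at least $\frac12N^{-m}$ for large $N$. The irregular edges divide the sample into paths, possibly single points, that begin in $\mathrm{In}$ and end in $\mathrm{Out}$. Once $W_2$ is given, the cell preceding each path is known. Represent the path by an arc from that cell to the cell of its last point.

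This produces a directed multigraph on $m$ vertices, in which vertex $b$ has in-degree and out-degree $d_b=|\mathrm{Out}_b|$. The $n_{bb'}$ points entered from cell $b$ form a uniform subset of $\mathrm{In}_{b'}$, and most of $\mathrm{In}_{b'}$ lies in $\mathrm{Out}_{b'}$. So, with probability tending to one, every arc $b\to b'$ occurs.

The permutation $W_1$ pairs incoming with outgoing arcs uniformly at each vertex, and single cycles correspond to Eulerian circuits. By the BEST theorem [14], a connected balanced directed multigraph has at least $\prod_b(d_b-1)!$ such circuits. There are $\prod_bd_b!$ pairings, which proves the claim. Taking $s>m$ in Lemma B.1, we may therefore use its conclusions under the true conditional law.

*Applying the lemma.* Let $J_{\rm In}$ project onto vectors that are constant on each $\mathrm{In}_b$ and vanish elsewhere, and define $J_{\rm Out}$ likewise. Such vectors are within relative distance $C\sqrt\delta$ of cellwise constant functions. Hence
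$$
\tilde A_k=A_k-(A_k-s_k)J_{\rm In}
$$
satisfies $\|\tilde A_k-A_k\|\le C\sqrt\delta+o(1)$ and $\tilde A_kJ_{\rm In}=s_kJ_{\rm In}$.

Put $\tilde v_0=v_0$ and $\tilde v_k=\tilde A_kS_{\rm reg}\tilde v_{k-1}$. This recursion has the form in Lemma B.1 on $\mathbb R^{\rm Out}\oplus\mathbb R^{\rm In}$, with $W=W_1\oplus W_2$. Its deterministic factors alternate between $S_0$ and the restrictions of the $\tilde A_k$.

Apply the lemma to the last occurrences of $W_2$ and $W_1$ in $S_{\rm reg}\tilde v_k$. To evaluate the result, note that $\Psi(G)=J(G-D_G)J+D_G$. Also, $\Psi(B)=D_B$ for diagonal $B$, while $\|\Psi(B)-JBJ\|=O(1/N)$ for $B$ of bounded norm and rank. With $\bar S=J_{\rm In}S_0J_{\rm Out}$, we obtain
$$
\langle S_{\rm reg}\tilde v_k,GS_{\rm reg}\tilde v_k\rangle_N
=\langle\bar S\tilde v_k,G\bar S\tilde v_k\rangle_N+\frac1N\sum_iG_{ii}\big[\bar S(\tilde v_k^2)-(\bar S\tilde v_k)^2\big]_i+o(1), \tag{B.10}
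$$
and $\langle f,(S_{\rm reg}-\bar S)\tilde v_k\rangle_N=o(1)$. Here $G$ may depend on all the conditioning data.

*Removing the approximation.* For $i\in\mathrm{In}_{b'}$ and $j\in\mathrm{Out}_b$,
$$
\bar S_{ij}=\frac{n_{bb'}}{|\mathrm{In}_{b'}||\mathrm{Out}_b|}=(1+O(\delta))\hat P_{ij},
$$
and all other entries vanish. Thus $\|\bar S-\hat P\|\le C\sqrt\delta$, and $\sum_i|\bar S_{ij}-\hat P_{ij}|\le C\delta$ for $j\in\mathrm{Out}$. Moreover, $\bar S\tilde v_k$ and $\bar S(\tilde v_k^2)$ have entries bounded by $C$.

Use (B.10) at level $k-1$ with $G=\tilde A_k^\top1_{\mathrm{Out}^c}\tilde A_k$. This matrix is positive and has trace at most $C\delta N$, while $\tilde A_k\bar S\tilde v_{k-1}=s_k\bar S\tilde v_{k-1}$ has bounded entries. Therefore
$$
\|1_{\mathrm{Out}^c}\tilde v_k\|_N^2\le C\delta+o(1),
$$
a bound that is immediate for $k=0$. The left side equals $\|(S-S_{\rm reg})\tilde v_k\|_N^2$. Induction now gives $\|v_k-\tilde v_k\|_N\le C\sqrt\delta+o(1)$.

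These estimates allow us to replace $S_{\rm reg},\bar S,\tilde v_n$ by $S,\hat P,v_n$ in (B.10) and in the linear relation, at a cost of $C\sqrt\delta+o(1)$. Letting $\delta\to0$ finishes the proof. ∎

### B.3. Proof of Theorem 2.1

All limits are in probability. Assumption A.2(a) extends to bounded Borel functions, by $L^2(\nu)$ approximation and the ergodic theorem. For continuous $f$, Assumption A.2(b) gives
$$
\frac1N\|[\Pi,f]\|_{\rm HS}^2=\frac1N\sum_{i,j}\Pi_{ij}^2\big(f(z_i)-f(z_j)\big)^2\to0,\qquad \frac1N\operatorname{tr}(\Pi f)\to\int af .
$$
Let $G$ be a product of continuous multiplication operators and at least one factor $\Pi$. Let $g$ be the function obtained by replacing $\Pi$ with $1$. It follows that
$$
\|Gf-gf\|_N\to0,\qquad \frac1N\sum_iG_{ii}f(z_i)\to\int agf, \tag{B.11}
$$
the first for bounded Borel $f$ and the second for continuous $f$. By uniform polynomial approximation, $G$ may also contain continuous functions of compressions $\Pi f'\Pi$.

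Say that vectors $v$ *have limits* $(\xi,q)$ if $\langle f,v\rangle_N\to\int f\xi$ and $\langle f,v^2\rangle_N\to\int fq$ for all continuous $f$. In that case, uniform continuity of $p$ gives $\hat Pv-P\xi\to0$ and $\hat P(v^2)-Pq\to0$ uniformly on the sample. For $v$ as in Proposition B.2 and symmetric $G$ as in (B.11), we obtain
$$
\langle Sv,GSv\rangle_N\to\int g\,\big[(1-a)(P\xi)^2+aPq\big]. \tag{B.12}
$$

Let $A$ be either analysis operator for the effect $F$. Taking $G=AfA$, and using the linear part of Proposition B.2, shows that $ASv$ has limits
$$
\Big(\sqrt F\,P\xi,\ \ F\big[(1-a)(P\xi)^2+aPq\big]\Big).
$$
By induction, $v_n$ has the limits $(\xi_n,q_n)$ of (2.2).

Taking $G=f$ in (B.9) shows that $Sv$ has limits $(P\xi,Pq)$. This treats the intermediate steps of a forecast, for which $A_k=I$. At the last step, apply (B.12) with $G=A\,\phi(\Pi f\Pi)A$, where $\phi$ is continuous and $A$ is $\Pi$ or the final analysis operator. The result is
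$$
\langle v_{n,j},\phi(\Pi f\Pi)v_{n,j}\rangle_N\to\int\phi(f)\,q_{n,j}.
$$
For $n=j=0$, this follows directly from (B.11). Finally, $\int q_{n,j}\ge\int(P^j\xi_n)^2>0$, so we may divide by the case $\phi=1$. ∎

## Appendix C. Kernel eigenspaces

We complexify $\mathbb R^N$ and use its unnormalized norm. We write $O(N^{-\infty})$ for a quantity that decays faster than any power of $N$.

Fix a small $\delta>0$. Let $\Lambda_1$ be the radius of a ball of volume $(1-\delta)L$ in $\mathbb R^d$, and put $\Lambda=(1-\delta)\Lambda_1$. Let $\mathcal V\subset\mathcal V_1\subset L^2(\mathbb T^d,dz)$ be the spaces of trigonometric polynomials with frequencies $|k|\le\Lambda$ and $|k|\le\Lambda_1$. Then $L_1=\dim\mathcal V_1=(1-\delta+o(1))L$. Let $R:\mathcal V_1\to\mathbb C^N$ be evaluation on the sample.

### C.1. Sampling trigonometric polynomials

**Lemma C.1.** *Suppose that $0<\alpha\le\min\rho$, and put $M=\delta^{-2}$. With probability at least $1-\delta-o(1)$, all but $3\delta N$ of the $L_1$ singular values of $R$ are at least $N^{-M}$.*

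*Proof.* First take independent uniform points $u_1,\dots,u_{L_1}$, and let $\sigma_j\le N$ be the singular values of the square matrix $(e^{2\pi ik\cdot u_j})$. Its determinant is a nonzero Laurent polynomial with integer coefficients. The mean of its logarithmic modulus, the logarithmic Mahler measure, is nonnegative by Jensen's formula applied one variable at a time. Hence
$$
\mathbb E\sum_j\log(N/\sigma_j)\le N\log N.
$$
The expected number of $\sigma_j<N^{-M}$ is therefore at most $\delta^2N$. With probability at least $1-\delta$, there are at most $\delta N$ of them.

We now couple these points with the chain. Partition the torus into small cubes. By continuity, we can arrange that the law of $z_{i+1}$, given $z_i$ and the cube containing $z_{i+1}$, dominates $1-\delta$ times the uniform law on that cube.

Give each cube an independent stack of independent uniform points. At each visit, remove the next point from the stack. Use it with probability $1-\delta$, and otherwise sample from the residual law. This constructs the chain.

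A cube $Q$ is visited $(\nu(Q)+o(1))N\ge(\alpha|Q|-o(1))N$ times. A uniform sample of size $L_1$ can be formed from initial segments of the stacks, whose lengths are multinomial and independent of the stacks. These lengths are $((1-\delta)\alpha|Q|+o(1))N$. Thus, with probability tending to one, all but $2\delta N$ of the uniform points occur in the chain.

Deleting a row lowers the number of singular values above a given level by at most one. Adding a row does not lower it. The lemma follows. ∎

### C.2. Proof of Theorem 2.2

Order-independence holds by construction. The Fourier coefficients of the kernel are $(\pi\epsilon^2)^{d/2}\lambda(|k|)$, where $\lambda(t)=e^{-\pi^2\epsilon^2t^2}$. Let $\kappa$ be the corresponding multiplier on $\mathcal V_1$. Summing the omitted coefficients gives
$$
\|K-R\kappa R^*\|\le N^C\lambda(\Lambda_1).
$$
The diagonal entries of $D$ and $\tilde D$ lie in $[N^{-C},N^C]$, and $R\kappa R^*$ has rank at most $L$ for large $N$. By optimality of the singular value decomposition,
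$$
\|(I-\Pi)T\|+\|(I-\Pi)D^{-1}R\kappa R^*\|\le N^C\lambda(\Lambda_1). \tag{C.1}
$$

*Assumption A.2(a), fixed bandwidth.* Here $T_{ij}\asymp1/N$ and $\tilde D_{ii}\asymp1$, so $\|(I-\Pi)T\|\le\|T\|_{\rm HS}/\sqrt L\to0$. For continuous $g$, the vector $T\tilde D^{1/2}g=D^{-1}Kg$ converges uniformly on the sample to
$$
\frac{k_\epsilon*(g\rho)}{k_\epsilon*\rho},
$$
where $k_\epsilon$ is the periodic Gaussian. Hence $\Pi$ asymptotically reproduces each such function. These functions are dense in $C(\mathbb T^d)$, because no Fourier coefficient of $k_\epsilon$ vanishes.

*Assumption A.2(a), shrinking bandwidth.* The matrix $TT^\top$ is stochastic. By the first condition in (2.3), its entries between points at any fixed positive distance are $O(N^{-\infty})$. Thus $TT^\top f-f\to0$ uniformly for continuous $f$. By (C.1) and the second condition in (2.3), $\|(I-\Pi)TT^\top\|\to0$.

*Assumption A.2(b).* If $\alpha=0$, this follows from $\sum_{i,j}\Pi_{ij}^2=L$. Let $\alpha>0$. Under either bandwidth hypothesis,
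$$
\lambda(\Lambda_1)/\lambda(\Lambda)=O(N^{-\infty}). \tag{C.2}
$$

Fix a grid of cubes of side $1/m$, and let $B$ be one of them. We first construct many elements of $\mathcal V$ concentrated in $B$. The exponentials with $k\in m\mathbb Z^d$ and $|k|\le(1-\delta)\Lambda$ are orthogonal on $B$. Their span has dimension at least $(\alpha|B|-C\delta)N$.

Choose $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\int\chi^2dz\ge(1-\delta)|B|$. Relative to the $L^2(B)$ norm, the form $\int_B(1-\chi^2)|g|^2dz$ has trace at most $\delta N$ on this span. So, on a subspace of codimension at most $2\delta N$,
$$
\|\chi g\|_{L^2}^2\ge\tfrac12\|g\|_{L^2(B)}^2 .
$$
The Fourier coefficients of $\chi$ decay rapidly. Projecting $\chi g$ onto $\mathcal V$ therefore changes it uniformly by $O(N^{-\infty})\|g\|_{L^2(B)}$. We obtain a subspace $\mathcal V_B\subset\mathcal V$, of dimension at least $(\alpha|B|-C\delta)N$, on which
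$$
\sup_{B^c}|f|=O(N^{-\infty})\|f\|_{L^2}.
$$

Work on the event of Lemma C.1. Let $\mathcal V_*\subset\mathcal V_1$ be spanned by the right singular vectors of $R$ with singular values at least $N^{-M}$. The space
$$
\mathcal V_B\cap\mathcal V_*\cap\kappa\mathcal V_*
$$
still has dimension at least $(\alpha|B|-C\delta)N$. For $f$ in this space, put $u=D^{-1}Rf$. Then $\|u\|\ge N^{-M-C}\|f\|_{L^2}$, and so $\|1_{B^c}u\|=O(N^{-\infty})\|u\|$.

Since $\kappa^{-1}f\in\mathcal V_*\cap\mathcal V$, we can write $\kappa^{-1}f=R^*w$ with $\|w\|\le N^{M+C}\|f\|_{L^2}/\lambda(\Lambda)$. Equations (C.1) and (C.2) now give $\|(I-\Pi)u\|=O(N^{-\infty})\|u\|$.

By the min–max principle, $1_B\Pi1_B$ has at least $(\alpha|B|-C\delta)N$ eigenvalues equal to $1-o(1)$. As $\delta$ is arbitrary,
$$
\frac1N\sum_{z_i,z_j\in B}\Pi_{ij}^2\ge\alpha|B|-o(1)
$$
in probability. The measure $N^{-1}\sum_{i,j}\Pi_{ij}^2\delta_{(z_i,z_j)}$ has total mass $L/N\to\alpha$, which these lower bounds exhaust. Since the grid is arbitrary, the measure converges to $\alpha\,dz=(\alpha/\rho)\,d\nu$ on the diagonal. ∎

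## Appendix D. The threshold

### D.1. Proof of Theorem 2.3

For nonnegative likelihoods $g_n$ with $\int g_n>0$, put $\mathcal L_{k,n}=g_nP\cdots g_{k+1}P$. Since $Pf\asymp\int f$ for $f\ge0$,
$$
\int\mathcal L_{k,n}f\asymp\int f\int\mathcal L_{k,n}1. \tag{D.1}
$$
The image of $P$ has finite diameter in Hilbert's projective metric, and multiplication by $g_n$ does not increase that metric. Birkhoff's contraction theorem therefore gives the usual forgetting estimate [15]. There is $\vartheta<1$, depending only on $p$, such that for nonzero $f,f'\ge0$ and $n>k$,
$$
\mathcal N(\mathcal L_{k,n}f)=e^{O(\vartheta^{n-k})}\,\mathcal N(\mathcal L_{k,n}f')\quad\text{pointwise}. \tag{D.2}
$$
Starting at time $-\infty$ thus defines stationary versions of the normalized recursions. The ergodic theorem, applied to their logarithmic normalizing factors, shows that the rates $\gamma$ exist and are finite.

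Now take $g_n=aF_n$. Iterating (2.2) gives
$$
q_n=\mathcal L_{0,n}1+\sum_{k=1}^n\mathcal L_{k,n}\big[(1-a)\xi_k^2\big]. \tag{D.3}
$$
Put $R_n=\log\int\mathcal L_{0,n}1-\log\int\xi_n^2$. Let $w_{k,n}$ be the fraction of the mass of $q_n$ in the $k$-th term of (D.3), for $0\le k\le n$. By (D.1) and (D.2),
$$
\frac1{\theta_n}\asymp\sum_{k=0}^ne^{R_n-R_k},\qquad w_{k,n}\asymp\theta_ne^{R_n-R_k}, \tag{D.4}
$$
$$
\|\mathcal N(q_n)-\pi_n^a\|_{L^1}\le C\sum_{k=0}^nw_{k,n}\vartheta^{n-k}. \tag{D.5}
$$
Since $\int\xi_n^2\asymp(\int F_n)(\int\xi_{n-1})^2$, we have $R_n/n\to\Delta$ almost surely.

Let $X_n$ be the increment $R_n-R_{n-1}$ computed from the stationary recursions. This sequence is stationary and ergodic. It is integrable by Assumption A.3, because $\int F_0\le\int\sqrt{F_0}\le1$. Applying (D.2) to both $aF_n$ and $\sqrt{F_n}$ gives
$$
R_n-R_k=\sum_{l=k+1}^nX_l+O(1),\qquad 1\le k\le n.
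$$
In particular, $\mathbb EX_0=\Delta$. Apart from its $k=0$ term, the sum in (D.4) is comparable to a random variable with the law of
$$
\sum_{j=0}^{n-1}\exp(X_0+X_{-1}+\cdots+X_{-j+1}). \tag{D.6}
$$

If $\Delta<0$, this series converges almost surely, and the omitted term $e^{R_n}$ tends to zero. This proves (b).

If $\Delta\ge0$, the series diverges almost surely. For $\Delta=0$, we use Atkinson's theorem [16]: the partial sums of an integrable stationary ergodic sequence of mean zero return infinitely often to every neighborhood of zero. Hence $\theta_n\to0$ in probability. For fixed $j$, the variables $R_n-R_{n-j}$ are tight, so $w_{n-j,n}\to0$ in probability as well. Since the weights sum to one, the right side of (D.5) tends to zero in probability.

Finally, (D.4) gives $w_{k,n}\le Ce^{-R_k}$ and $\theta_n\le Ce^{-R_n}$. If $\Delta>0$, these bounds give almost sure exponential convergence. ∎

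### D.2. Proof of Corollary 2.4

*(a)* Fix the effects, and let $\mathbb E_z$ denote expectation over an independent stationary chain. Given its values at even times, its values at odd times are independent, with densities in $[c,C]$. For odd $k$, it follows that
$$
\mathbb E_z\big[\sqrt{F_k}(z_k)\mid z_{k\pm1}\big]^2\le(1-\eta_k)\,\mathbb E_z\big[F_k(z_k)\mid z_{k\pm1}\big],\qquad 
\eta_k=\frac{c\operatorname{Var}_\nu\sqrt{F_k}}{C\int F_k}.
$$
By Cauchy–Schwarz,
$$
\Big(\mathbb E_z\prod_{k=1}^n\sqrt{F_k}(z_k)\Big)^2\le\prod_{\substack{k\le n\\ k\text{ odd}}}(1-\eta_k)\ \mathbb E_z\prod_{k=1}^nF_k(z_k).
$$
The same holds with even $k$. Multiplying the two inequalities and taking growth rates gives $-\log\alpha_c\ge\frac12\mathbb E\eta_0$. Both rates in (2.4) are finite, so (a) follows.

*(b)* For $\alpha=1$, we have $e_n=0$. Otherwise write
$$
\mathcal N(q_{n,1})=s_n\,\mathcal N\big((P\xi_n)^2\big)+(1-s_n)\,P\mathcal N(q_n),\qquad 
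s_n=\frac{(1-\alpha)\int(P\xi_n)^2}{\int q_{n,1}}. \tag{D.7}
$$
The densities in (D.7) are uniformly bounded, and $s_n\le\theta_n/\alpha$. Theorem 2.3(a) and bounded convergence give $\mathbb Ee_n\to0$.

*(c)* We have
$$
s_n\ge c(1-\alpha)\,\theta_n\,\frac{(\int\sqrt{F_n})^2}{\int F_n}.
$$
Thus $1/s_n$ is tight, by Theorem 2.3(b) when $\alpha>0$, and because $\theta_n=1$ when $\alpha=0$.

Since $q_n=F_nq_{n-1,1}$ and $P\pi_{n-1}\ge c$, we have $\|\mathcal N(q_n)-\pi_n\|_{L^1}\le Ce_{n-1}$. Equation (D.7) therefore implies
$$
s_n\big\|\mathcal N\big((P\xi_n)^2\big)-P\pi_n\big\|_\infty\le e_n+Ce_{n-1}. \tag{D.8}
$$

Put $p_*=p(z_*,\cdot)$. As $p_*$ is positive and nonconstant, $c_*=\|\mathcal N(p_*^2)-p_*\|_\infty>0$. We also have $\mathcal N(\xi_n)\asymp\mathcal N(\sqrt{F_n})$ and $\pi_n\asymp\mathcal N(F_n)$.

Suppose that $F_n\nu$ and $\sqrt{F_n}\,\nu$ give all but a fraction $\delta_*$ of their mass to a neighborhood $O$ of $z_*$. Then $P\mathcal N(\xi_n)$ and $P\pi_n$ are both uniformly within
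$$
C\delta_*+\sup_{z\in O}\|p(z,\cdot)-p_*\|_\infty
$$
of $p_*$. Choose $O$ and $\delta_*$ so small that the norm in (D.8) is then at least $c_*/2$. These are the choices in the definition of sharp effects.

For sharp effects, this event has a positive probability that does not depend on $n$. Together with tightness of $1/s_n$, (D.8) gives $\inf_{n\ge1}\mathbb E(e_n+Ce_{n-1})>0$, which proves (c). ∎
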